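\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proof}{\noindent\textbf{Proof:\;\;}}
\newcommand{\qed}{\hfill $\blacksquare$\par\medskip}

\begin{document}

\title{Large distortion dimension reduction by Gaussian matrices: a sharp lower bound for every set of large width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a subset of the unit sphere of $\R^n$ with Gaussian width $w$, and let $G$ be an $m\times n$ standard Gaussian matrix. We ask how small $m$ can be if $G$ is to have distortion at most $D$ on $S$ with probability at least $\frac12$. We show that for every norm on $\R^m$ and every $D\geq1+\frac1w$,
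\[
  m\geq(1-o(1))\frac{w^2}{\kappa(D)}\qquad\mbox{as }w\to\infty,
\]
uniformly in all the other data. Here $\kappa(D)<2\ln D$ is explicit, and for each $D$ the bound is attained by orthonormal sets and the Euclidean norm. The proof rests on a reverse form of Gordon's inequality: for fixed $\eta>0$ and large $w$, the set $G(S)$ passes, with high probability, within a doubly exponentially small distance of any given Borel set of Gaussian measure at least $e^{-(1-\eta)w^2/2}$.
\end{abstract}

\section{Introduction}

Johnson and Lindenstrauss \cite{jl} showed that a random linear map into dimension $O(\ln p)$ nearly preserves the lengths of $p$ vectors. Gordon \cite{gordon85,gordon88} replaced the finite set by an arbitrary $S\subset S^{n-1}$, and $\ln p$ by the square of the Gaussian width $w$ of $S$. For fixed $D>1$ his inequality shows that a Gaussian matrix with
\begin{equation}\label{gordon}
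  m=(1+o(1))\Big(\frac{D+1}{D-1}\Big)^2w^2
\end{equation}
rows has distortion at most $D$ on $S$ with high probability. Versions for subgaussian matrices are given in \cite{mpj,lmpv}.

The dimension in \eqref{gordon} does not drop below $w^2$, however large $D$ is. Dmitriyuk and Gordon found that for unions of subspaces a large distortion does lower the dimension. They proved this for Gaussian matrices in \cite{dg09}, and in the following form in \cite[Theorem 3.4]{dg13}.

\begin{theorem}\label{dg}
Let $\Gamma$ be an $m\times n$ matrix with i.i.d.\ centered isotropic rows, whose one-dimensional marginals have uniformly bounded $\psi_2$ norms and densities. Let $D$ exceed a constant depending on these two bounds, and let $S$ be the set of unit vectors in a union of $p$ subspaces of dimension at most $k$. If $m\geq5\big(k+\frac{\ln p}{\ln D}\big)$, then $\Gamma$ has distortion at most $D$ on $S$ with probability at least $1-2D^{-m/5}$.
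\end{theorem}

For $p$ orthogonal lines $w^2\sim2\ln p$, so Theorem \ref{dg} gains a factor of order $\ln D$ over \eqref{gordon}. This raises the question whether some other set, or some other norm on the target, allows a larger gain. The elementary estimates $\E\sup_S\|Gx\|_2\geq w$ and $\E\inf_S\|Gx\|_2\leq\sqrt m$ leave room for a gain of order $D^2$.

We show that no set of large width and no norm does better than orthogonal lines and the Euclidean norm, even in the leading constant. Put
\begin{equation}\label{kappa}
  \kappa(D)=\tau-1-\ln\tau,\qquad\mbox{where }\tau=\frac{2\ln D}{D^2-1}.
\end{equation}
Let $0<\eta\leq\frac12$, let $w\geq e^{C/\eta}$ with $C$ an absolute constant, and let $D\geq1+\frac1w$. Theorem \ref{distortion} states that if $m\leq(1-\eta)w^2/\kappa(D)$, then for any given norm on $\R^m$ the distortion of a Gaussian matrix on $S$ exceeds $D$ with probability at least $1-2e^{-c(\eta)w^2}$. The same restriction on $m$ applies to every random linear map which is required to work on each isometric copy of $S$ in a space of high dimension (Proposition \ref{oblivious}). These results do not concern maps which are chosen to fit the position of $S$.

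The source of the bound is Theorem \ref{main}. Under the same assumption on $w$, the set $G(S)$ comes, with high probability, within distance $\exp(-e^{c(\eta)w^2})$ of any given Borel set of Gaussian measure at least $e^{-(1-\eta)w^2/2}$. In this respect every set of width $w$ behaves at least like $e^{(1-\eta)w^2/2}$ independent samples. No convexity is assumed, and $m$ and $n$ are arbitrary.

The earlier lower bounds known to us are of three kinds. Those of \cite{dg09,ln,ak} are for a worst set of a given size, and those of \cite{kmn,bgk} are for the probability of failure on one vector. For spherically convex sets, $w^2$ is asymptotically the threshold for the kernel of $G$ to miss $S$ \cite{almt,ot}. For general norms and $S$ a whole sphere, the critical dimensions in the random Dvoretzky theorem are known up to constant factors; see \cite{ms,kv,mourtada}.

The closest earlier result is an inequality of Neeman \cite{neeman}, which extends work of Borell \cite{borell} and of Isaksson and Mossel \cite{im}. It says that if $S$ is finite and \emph{all its inner products are nonnegative}, then among the sets of a given Gaussian measure a half-space is the least likely to meet $G(S)$. For such $S$ this implies Theorem \ref{main}. The inequality is false for $S=\{x,-x\}$. Nor does it suffice to pass to a subset: a subset of $S^{n-1}$ with nonnegative inner products has diameter at most $\sqrt2$, and hence width at most $w(S^{n-1})/\sqrt2$.

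We use the interpolation of \cite{mn,neeman}, written with Brownian motion as in \cite{eldan}. The new step is Proposition \ref{key}, which shows that the error caused by negative inner products is exponentially small. The idea of controlling negative inner products by adding a small mixture of tensor powers comes from Talagrand's positivity principle for spin glasses; see \cite{panchenko}. Our estimate is proved differently, by a Cameron--Martin shift and a count of local maxima. Its exponential form is what allows $D$ to be arbitrarily large.

As an example, suppose that we wish to reduce the dimension from about $w^2$ to $w^2/\ln w$ by a Gaussian matrix. The elementary estimates say that this costs a distortion of order at least $\sqrt{\ln w}$. By Theorem \ref{distortion} it costs at least $w^{1/2-o(1)}$, for every set and every norm, and the exponent $\frac12$ is attained.

\section{Preliminaries}

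We write $g$ for a standard Gaussian vector, $\gamma_m$ for the standard Gaussian measure on $\R^m$, and $\varphi,\Phi$ for the standard normal density and distribution function. $G$ is always an $m\times n$ matrix with i.i.d.\ $N(0,1)$ entries. The Euclidean distance between sets is denoted by $d$, and $c_1,c_2,\ldots$ are positive absolute constants.

\begin{definition}
The width of a nonempty set $S\subset S^{n-1}$ is
\[
  w(S)=\E\sup_{x\in S}\langle g,x\rangle.
\]
The distortion on $S$ of a linear map $H$ into a normed space is
\[
  \sup_{x\in S}\|Hx\|\Big/\inf_{x\in S}\|Hx\|,
\]
and it is infinite if the infimum is zero.
\end{definition}

\begin{remark}\label{level}
Put $\psi(v)=e^v-1-v$. By \eqref{kappa}, $\psi(\ln\tau)=\psi(\ln\tau+2\ln D)=\kappa(D)$. Hence $\{\psi\leq\kappa(D)\}$ is an interval of length $2\ln D$ which has $0$ in its interior. It follows that $\kappa$ is increasing and that $\kappa(D)<-\ln\tau<2\ln D$. Since $\psi(v)\geq v^2/4$ for $|v|\leq\frac12$, we also have $\kappa(1+\varepsilon)\geq\varepsilon^2/16$ for $0<\varepsilon\leq1$. As $D\to\infty$, $\kappa(D)\sim2\ln D$.
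\end{remark}

We recall the Gaussian isoperimetric and concentration inequalities and Slepian's lemma; see \cite{ledoux,lt}.

\begin{theorem}\label{classical}
1. If $A\subset\R^m$ is Borel and $\gamma_m(A)\geq\Phi(a)$, then $\Pr(d(g,A)\leq r)\geq\Phi(a+r)$ for all $r>0$.\\
2. If $Z$ is a centered Gaussian vector whose coordinates have variance $1$, then each of the events $\pm(\max_iZ_i-\E\max_iZ_i)\geq r$, where $r>0$, has probability at most $e^{-r^2/2}$.\\
3. If $Z,Z'$ are two such vectors and $\E Z_iZ_j\geq\E Z_i'Z_j'$ for all $i,j$, then $\E\max_iZ_i\leq\E\max_iZ_i'$.
\end{theorem}

The next lemma provides the covariance function for our comparison, together with a polynomial which detects negative inner products.

\begin{lemma}\label{poly}
Let $0<\delta<1$ and put
\[
  \xi(\rho)=(1-\delta)\rho+\frac{2\delta}{3-\rho}=\sum_{\nu=0}^\infty\xi_\nu\rho^\nu,\qquad-1\leq\rho\leq1.
\]
Then $\xi(1)=1$, $\xi(\rho)\geq\rho$, $\xi_1\geq1-\delta$, and $\xi_\nu\geq2\delta\,3^{-\nu-1}$ for all $\nu$. Moreover, there is a polynomial $P(\rho)=\sum_\nu a_\nu\rho^\nu$ such that\\
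1. $P(\rho)\geq|\rho|-\xi(\rho)$ on $[-1,1]$;\\
2. $P(1)=0$, and $P\leq0$ on $[-\delta/8,1]$;\\
3. $0<\sum_\nu a_\nu^2/\xi_\nu\leq e^{c_1/\delta}$.
\end{lemma}

\proof The bounds on $\xi_\nu$ follow by expanding the geometric series. Since $(3-\rho)(1+\rho)\leq4$, we have $\xi(\rho)\geq\rho+\frac\delta2(1-\rho)$. Writing $\rho_-=\max(-\rho,0)$, we get
\[
  |\rho|-\xi(\rho)\leq2\rho_--\frac\delta2(1-\rho)\leq(1-\rho)\Big(2\rho_--\frac\delta2\Big).
\]
By Jackson's theorem \cite{dl} there is a polynomial $P_0$ of degree $O(1/\delta)$ with $|P_0(\rho)-2\rho_-|\leq\delta/8$ on $[-1,1]$. Then
\[
  P(\rho)=(1-\rho)\Big(P_0(\rho)-\frac{3\delta}8\Big)
\]
satisfies 1 and 2, and $P(-1)>0$. Let $\ell=O(1/\delta)$ be its degree. As $|P|\leq6$ on $[-1,1]$, Bernstein's bound for the growth of polynomials \cite{dl} gives $|P|\leq6(1+\sqrt2)^\ell$ on the complex unit disc. Hence $|a_\nu|\leq6\cdot3^\ell$ for $\nu\leq\ell$, and 3 follows. \qed

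We shall also need the fact that no norm on $\R^m$ is more concentrated than the Euclidean one.

\begin{lemma}\label{spread}
For every norm on $\R^m$, every $a>0$ and every $D>1$,
\[
  \Pr\Big(\|g\|\notin\big[a,\,e^{\frac1{2m}}Da\big]\Big)\geq\frac1{14m}\,e^{-m\kappa(D)/2}.
\]
\end{lemma}

\proof Condition on $g/\|g\|_2$, which is independent of $\|g\|_2$. The event then says that $\ln(\|g\|_2^2/m)$ lies outside a certain interval $I$ of length $2\ln D+\frac1m$. By Stirling's formula the density of this variable is
\[
  \frac{(m/2e)^{m/2}}{\Gamma(m/2)}\,e^{-m\psi(v)/2}\geq\frac15\,e^{-m\psi(v)/2}.
\]
Since $|\psi'|\leq1$ on the negative axis, Remark \ref{level} shows that the interval $\{\psi\leq\kappa(D)+\frac2m\}$ has length at least $2\ln D+\frac2m$. A part of it of measure at least $\frac1m$ lies outside $I$, and there the density is at least $\frac1{5e}e^{-m\kappa(D)/2}$. \qed

The following facts are well known, and their proofs are given in the appendix. The gradient bound in part 1 appears in \cite{bl}.

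\begin{proposition}\label{known}
1. Let $A\subset\R^m$ be Borel with $0<\gamma_m(A)<1$. The function
\[
  v_t(y)=\Phi^{-1}\big(\Pr(y+\sqrt{1-t}\,g\in A)\big)
\]
is smooth on $[0,1)\times\R^m$ and satisfies
\[
  \partial_tv_t+\tfrac12\Delta v_t=\tfrac12v_t\|\nabla v_t\|_2^2,\qquad\|\nabla v_t\|_2^2\leq\frac1{1-t}.
\]
2. Let $Z$ be a centered Gaussian vector in $\R^N$ whose covariance matrix $Q$ is invertible and has unit diagonal. The function $F(u)=\Pr(Z_j\leq u_j\mbox{ for all }j)$ is smooth with bounded derivatives. Its partial derivatives satisfy $F_{ij}\geq0$ for $i\neq j$, and
\begin{gather}
  F_i(u)=\varphi(u_i)\Pr\big(Z_j\leq u_j\mbox{ for all }j\neq i\,\big|\,Z_i=u_i\big)>0,\label{first}\\
  \sum_{j=1}^NQ_{ij}F_{ij}(u)=-u_iF_i(u).\label{second}
\end{gather}
3. For $g$ in $\R^m$ and $\tau$ as in \eqref{kappa}, $\Pr\big(\|g\|_2^2\notin[\tau m,D^2\tau m]\big)\leq2e^{-m\kappa(D)/2}$.
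\end{proposition}

\section{Large distortion lower bounds using Gaussian width}

\begin{definition}\label{comparison}
Let $0<\delta<1$, let $x_1,\ldots,x_N\in S^{n-1}$ be distinct, and put $\rho_{ij}=\langle x_i,x_j\rangle$. The comparison vector of these points is
\[
  Z_j=\sum_{\nu=0}^\infty\sqrt{\xi_\nu}\,\langle g_\nu,x_j^{\otimes\nu}\rangle,\qquad1\leq j\leq N,
\]
where $\xi_\nu$ is as in Lemma \ref{poly} and the $g_\nu$ are independent standard Gaussian vectors in $(\R^n)^{\otimes\nu}$. We denote its distribution function by $F$.
\end{definition}

The term with $\nu=0$ is the scalar $\sqrt{\xi_0}\,g_0$, which is common to all coordinates. The covariance matrix of $Z$ is $Q_{ij}=\xi(\rho_{ij})$, and it has unit diagonal. It is also invertible. Indeed, if $\sum_j\alpha_jZ_j=0$ then $\sum_j\alpha_jx_j^{\otimes\nu}=0$ for all $\nu$, so $\sum_j\alpha_jf(x_j)=0$ for every polynomial $f$, and hence $\alpha=0$.

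Put $S_0=\{x_1,\ldots,x_N\}$. Jensen's inequality, applied conditionally on $g_1$, and Slepian's lemma give
\begin{equation}\label{widthZ}
  (1-\delta)\,w(S_0)\leq\E\max_jZ_j\leq w(S_0).
\end{equation}

Two examples show what can be hoped for.

\medskip
\noindent\textbf{Example:} Let $S$ be any set of width $w$ and let $A=\{y\in\R^m:y_1\geq(1+\eta)w\}$. Then $\gamma_m(A)=\exp\big(-(1+\eta+o(1))^2w^2/2\big)$ as $w\to\infty$. By concentration, $d(G(S),A)\geq\eta w/2$ with probability at least $1-e^{-\eta^2w^2/8}$. Thus the exponent $w^2/2$ in Theorem \ref{main} below cannot be improved for any set.

\medskip
\noindent\textbf{Example:} Let $S$ consist of $p$ orthonormal vectors, so that $w^2=(2+o(1))\ln p$. Let $D>1$ and $m\geq(1+\eta)w^2/\kappa(D)$. By Proposition \ref{known} part 3, the probability that $G:\R^n\to\ell_2^m$ has distortion greater than $D$ on $S$ is at most $2pe^{-(1+\eta)w^2/2}=p^{-\eta+o(1)}$. Thus the constant $\kappa(D)$ in Theorem \ref{distortion} below cannot be improved for any $D$.

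\medskip
The following proposition bounds the error term of the interpolation. The bound does not depend on $N$, on the points, or on $u$.

\begin{proposition}\label{key}
In the setting of Definition \ref{comparison}, let $b\geq0$ and $u\in\R^N$, and put
\[
  R_i(u)=(u_i-b)F_i(u)+\sum_{j=1}^N|\rho_{ij}|F_{ij}(u).
\]
Then, with $K=e^{c_2/\delta}\geq2$,
\[
  \sum_{i=1}^N\max\{R_i(u),0\}\leq Ke^{-b^2/K}.
\]
\end{proposition}

\proof Let $P$ be the polynomial of Lemma \ref{poly}, and put $\beta=(\sum_\nu a_\nu^2/\xi_\nu)^{1/2}$. Call $j\neq i$ a neighbor of $i$ if $\rho_{ij}\geq-\delta/8$. Define
\[
  \Lambda_i=\{Z_i-u_i\geq Z_j-u_j\mbox{ for all neighbors }j\mbox{ of }i\}
\]
and $L_i=\varphi(u_i)\Pr(\Lambda_i\,|\,Z_i=u_i)$. We shall show that
\begin{eqnarray*}
  &&1.\quad R_i(u)\leq\beta e^{-b^2/(2\beta^2)}L_i\quad\mbox{for every }i,\\
  &&2.\quad\textstyle\sum_iL_i\leq5\delta^{-3/2}.
\end{eqnarray*}
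This suffices, because $\beta^2\leq e^{c_1/\delta}$, so that $K\geq\max\{2,\,2\beta^2,\,5\delta^{-3/2}\beta\}$ for a suitable $c_2$.

\medskip
\noindent\textbf{1. The bound on $R_i(u)$}\\
Fix $i$ and define $h\in\R^N$ by $h_j=P(\rho_{ij})$. Then $h_i=0$, and $h_j\leq0$ for every neighbor $j$ of $i$. Put
\[
  \lambda=\frac{d}{ds}\Big|_{s=0}\ln F_i(u+sh)=\frac1{F_i(u)}\sum_{j\neq i}h_jF_{ij}(u).
\]
By \eqref{second},
\[
  R_i(u)=-bF_i(u)+\sum_{j=1}^N\big(|\rho_{ij}|-\xi(\rho_{ij})\big)F_{ij}(u).
\]
The term $j=i$ vanishes, and $F_{ij}\geq0$ for $j\neq i$. Hence Lemma \ref{poly} part 1 gives
\begin{equation}\label{Rlambda}
  R_i(u)\leq(\lambda-b)F_i(u).
\end{equation}
We may therefore assume that $\lambda>b$.

Consider the Gaussian variable
\[
  Y=\sum_\nu\frac{a_\nu}{\sqrt{\xi_\nu}}\,\langle g_\nu,x_i^{\otimes\nu}\rangle.
\]
It satisfies $\E Y^2=\beta^2$ and $\E YZ_j=h_j$. In particular $Y$ is independent of $Z_i$. So, conditionally on $Z_i=u_i$, it is still centered, with variance $\beta^2$ and with covariance $h_j$ with $Z_j$. Multiplying the conditional law by the density $e^{-sY-s^2\beta^2/2}$ therefore translates $Z$ by $-sh$. By \eqref{first},
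\[
  F_i(u+sh)=\varphi(u_i)\,e^{-s^2\beta^2/2}\,
  \E\Big[e^{-sY}\prod_{j\neq i}\mathbf{1}_{\{Z_j\leq u_j\}}\,\Big|\,Z_i=u_i\Big].
\]
The logarithm of the last expectation is a convex function of $s$, so it lies above its tangent at $s=0$. This gives
\begin{equation}\label{lower}
  F_i(u+sh)\geq F_i(u)\,e^{s\lambda-s^2\beta^2/2}.
\end{equation}

On the other hand, let $s\geq0$. In formula \eqref{first} for $F_i(u+sh)$, drop the conditions on those $j$ which are not neighbors of $i$. The remaining conditions imply $Z_j\leq u_j$ for all neighbors $j$, and given $Z_i=u_i$ this is the event $\Lambda_i$. Hence
\begin{equation}\label{upper}
  F_i(u+sh)\leq L_i.
\end{equation}
Taking $s=\lambda/\beta^2$ in \eqref{lower} and \eqref{upper}, we obtain $F_i(u)\leq e^{-\lambda^2/(2\beta^2)}L_i$. Since $\lambda^2\geq b^2+(\lambda-b)^2$, inequality \eqref{Rlambda} yields
\[
  R_i(u)\leq(\lambda-b)\,e^{-(\lambda-b)^2/(2\beta^2)}\,e^{-b^2/(2\beta^2)}L_i\leq\beta e^{-b^2/(2\beta^2)}L_i.
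\]

\medskip
\noindent\textbf{2. The bound on $\sum_iL_i$}\\
The function $r\mapsto\varphi(r)\Pr(\Lambda_i\,|\,Z_i=r)$ is a continuous density of the measure $I\mapsto\Pr(\Lambda_i\cap\{Z_i\in I\})$. The event $\Lambda_i$ does not depend on $g_0$, and conditionally on $(g_\nu)_{\nu\geq1}$ the density of $Z_i$ is at most $(2\pi\xi_0)^{-1/2}$. Therefore
\[
  L_i\leq\frac{\Pr(\Lambda_i)}{\sqrt{2\pi\xi_0}}\leq\frac{\Pr(\Lambda_i)}{2\sqrt\delta}.
\]
Let $J$ be the random set of those $i$ for which $\Lambda_i$ occurs. Almost surely the numbers $Z_j-u_j$ are distinct, and then no two elements of $J$ are neighbors. Consequently
\[
  0\leq\Big\|\sum_{i\in J}x_i\Big\|_2^2\leq|J|-\frac\delta8|J|(|J|-1),
\]
which gives $|J|\leq1+8/\delta\leq9/\delta$. Hence $\sum_iL_i\leq\E|J|/(2\sqrt\delta)\leq5\delta^{-3/2}$. \qed

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $0<\eta\leq\frac12$ and put $c=e^{-c_3/\eta}$. Let $m,n\geq1$, let $S\subset S^{n-1}$ have width $w\geq1/c$, and let $A\subset\R^m$ be a Borel set with
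\[
  \gamma_m(A)\geq e^{-(1-\eta)w^2/2}.
\]
Then with probability at least $1-e^{-cw^2}$,
\[
  d\big(G(S),A\big)\leq\exp\big(-e^{cw^2}\big).
\]
\end{theorem}

\proof We may assume that $\gamma_m(A)<1$. Put $\delta=\eta/8$ and $b=\delta w$. Choose distinct points $x_1,\ldots,x_N\in S$ which form a set of width at least $(1-\delta)w$. Let $Z$, $F$, $R_i$ and $K$ be as in Definition \ref{comparison} and Proposition \ref{key}. By \eqref{widthZ},
\begin{equation}\label{EZ}
  (1-2\delta)w\leq\E\max_iZ_i\leq w.
\end{equation}

Let $B_t$ be an $m\times n$ matrix of independent standard Brownian motions, and take $G=B_1$. With $v_t$ as in Proposition \ref{known} part 1, put for $0\leq t<1$
\[
  V_i(t)=v_t(B_tx_i),\qquad\sigma_i(t)=\nabla v_t(B_tx_i),\qquad u_i(t)=b-V_i(t).
\]
Thus $\Phi(V_i(t))$ is the conditional probability at time $t$ that $Gx_i\in A$. We follow the process $F(u(t))$ from $t=0$ up to a time close to $1$.

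\medskip
\noindent\textbf{1. The initial value}\\
Since $\Phi(-a)\leq e^{-a^2/2}$ for $a\geq0$, we have
\[
  V_i(0)=\Phi^{-1}(\gamma_m(A))\geq-\sqrt{1-\eta}\,w\geq-(1-4\delta)w.
\]
Hence $u_i(0)\leq(1-3\delta)w$. By \eqref{EZ} and Theorem \ref{classical} part 2,
\begin{equation}\label{start}
  F(u(0))\leq\Pr\Big(\max_iZ_i\leq\E\max_iZ_i-b\Big)\leq e^{-b^2/2}.
\end{equation}

\medskip
\noindent\textbf{2. The drift}\\
By It\^o's formula and Proposition \ref{known} part 1,
\[
  dV_i=\langle\sigma_i,dB_t\,x_i\rangle+\tfrac12V_i\|\sigma_i\|_2^2\,dt,\qquad
  d[V_i,V_j]=\rho_{ij}\langle\sigma_i,\sigma_j\rangle\,dt.
\]
Since $-V_i=u_i-b$, the drift of $F(u(t))$ equals
\[
  \frac12\sum_i(u_i-b)F_i\,\|\sigma_i\|_2^2+\frac12\sum_{i,j}F_{ij}\,\rho_{ij}\langle\sigma_i,\sigma_j\rangle.
\]
For $i\neq j$ we use $F_{ij}\geq0$ and $\rho_{ij}\langle\sigma_i,\sigma_j\rangle\leq\frac12|\rho_{ij}|(\|\sigma_i\|_2^2+\|\sigma_j\|_2^2)$. The terms with $i=j$ are left as they are. It follows that the drift is at most
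\[
  \frac12\sum_i\|\sigma_i\|_2^2\,R_i(u(t))\leq\frac{Ke^{-b^2/K}}{2(1-t)},
\]
by Proposition \ref{key} and the gradient bound.

Fix $T>0$ and put $t_0=1-e^{-T}$. On $[0,t_0]$ the stochastic integral in $dF(u(t))$ has bounded integrands, so its mean is zero. Together with \eqref{start} this gives
\begin{equation}\label{mean}
  \E F(u(t_0))\leq e^{-b^2/2}+\tfrac12TKe^{-b^2/K}.
\end{equation}

\medskip
\noindent\textbf{3. The final value}\\
If $V_i(t_0)<-2w$ for all $i$, then \eqref{EZ} and Theorem \ref{classical} part 2 give
\[
  F(u(t_0))\geq\Pr\Big(\max_iZ_i\leq2w\Big)\geq1-e^{-w^2/2}\geq\frac12.
\]
So this happens with probability at most $2\,\E F(u(t_0))$.

Otherwise let $i$ be the first index with $V_i(t_0)\geq-2w$, and condition on $B_{t_0}$. The set $e^{T/2}(A-B_{t_0}x_i)$ has Gaussian measure at least $\Phi(-2w)$, and $e^{T/2}(B_1-B_{t_0})x_i$ is a standard Gaussian vector. By Theorem \ref{classical} part 1, $d(Gx_i,A)\leq3we^{-T/2}$ with conditional probability at least $\Phi(w)$. Using \eqref{mean}, we conclude that
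\begin{equation}\label{final}
  \Pr\big(d(G(S),A)>3we^{-T/2}\big)\leq3e^{-b^2/2}+TKe^{-b^2/K}.
\end{equation}

Choose $c_3$ so that $c\leq\delta^2/(4K)$ for all $0<\eta\leq\frac12$, and put $s=cw^2$ and $T=4e^s$. Then
\[
  s\geq w\geq4K,\qquad\frac{b^2}2\geq\frac{b^2}K\geq4s.
\]
Hence $3we^{-T/2}\leq\exp(-e^s)$, and the right-hand side of \eqref{final} is at most $3e^{-4s}+se^{-3s}\leq e^{-s}$. \qed

\begin{remark}
One may take $\eta$ of order $1/\ln w$. We do not know whether this rate is optimal, or whether the distance $\exp(-e^{cw^2})$ can be replaced by $0$ for all Borel sets $A$. It is small enough for all the norms and distortions considered below.
\end{remark}

Applying Theorem \ref{main} to a ball and to the exterior of a ball gives the lower bound on the dimension.

\begin{theorem}\label{distortion}
Let $0<\eta\leq\frac12$ and put $c=e^{-c_4/\eta}$. Let $S\subset S^{n-1}$ have width $w\geq1/c$, let $D\geq1+\frac1w$, and suppose that
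\[
  1\leq m\leq(1-\eta)\frac{w^2}{\kappa(D)}.
\]
Then for every norm $\|\cdot\|$ on $\R^m$, the probability that $G:\R^n\to(\R^m,\|\cdot\|)$ has distortion at most $D$ on $S$ is at most $2e^{-cw^2}$. In particular this holds if $m\leq(1-\eta)\frac{w^2}{2\ln D}$.
\end{theorem}

\proof Take $c_4=\max\{2c_3,4\}$. Then $w\geq e^8$, $\eta w\geq4$ and $cw^2\geq w$. By Remark \ref{level}, $m\leq16w^4$.

Put $q=e^{-(1-\eta/2)w^2/2}<\frac12$, and choose $0<a_-<a_+$ with
\[
  \Pr(\|g\|\leq a_-)=\Pr(\|g\|\geq a_+)=q.
\]
We claim that
\begin{equation}\label{ratio}
  a_+>e^{\frac1{2m}}Da_-.
\end{equation}
Otherwise Lemma \ref{spread} would give
\[
  2q\geq\frac{e^{-m\kappa(D)/2}}{14m}\geq\frac{e^{\eta w^2/4}}{224w^4}\,q\geq\frac{e^w}{224w^4}\,q,
\]
which is false for $w\geq e^8$.

Let $L=\max_{\|y\|_2=1}\|y\|$. By duality there is a unit vector $z$ such that $\|y\|\geq L|\langle y,z\rangle|$ for all $y$. Therefore $q\leq\Pr(|\langle g,z\rangle|\leq a_-/L)\leq a_-/L$. With $r=\exp(-e^w)$ this gives
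\[
  Lr\leq a_-\exp\Big(\frac{w^2}2-e^w\Big)\leq e^{-w}a_-.
\]

Now apply Theorem \ref{main}, with $\eta/2$ in place of $\eta$, to the sets $\{\|y\|\leq a_-\}$ and $\{\|y\|\geq a_+\}$. With probability at least $1-2e^{-cw^2}$ both are within Euclidean distance $r$ of $G(S)$, and then
\[
  \inf_{x\in S}\|Gx\|\leq(1+e^{-w})a_-,\qquad\sup_{x\in S}\|Gx\|\geq(1-e^{-w})a_+.
\]
By \eqref{ratio} the distortion exceeds $(1-2e^{-w})e^{\frac1{2m}}D$. This is at least $D$, because $2e^{-w}\leq\frac1{4m}$. \qed

The bound passes to arbitrary random maps, and in particular to the matrices of Theorem \ref{dg}, if the set may be rotated. The argument is the usual averaging over rotations, as in \cite{kmn}.

\begin{proposition}\label{oblivious}
Let $\eta,c,S,w,D,m$ be as in Theorem \ref{distortion}. For all sufficiently large $n'$ the following holds. For every $m$-dimensional normed space $X$ and every random linear map $H:\R^{n'}\to X$, there is a linear isometric embedding $U:\ell_2^n\to\ell_2^{n'}$ such that
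\[
  \Pr\big(H\mbox{ has distortion at most }D\mbox{ on }U(S)\big)\leq3e^{-cw^2}.
\]
\end{proposition}

\proof By Fubini's theorem it suffices to prove the estimate for a fixed $H\neq0$ and a uniformly distributed $U$. Let $m'\leq m$ be the rank of $H$. Write $H=H_1H_2$, where the $m'\times n'$ matrix $H_2$ has orthonormal rows and $H_1:\R^{m'}\to X$ is injective.

The matrix $H_2U$ is distributed as the $m'\times n$ corner of a uniformly distributed orthogonal matrix of order $n'$. As $n'\to\infty$, the law of this corner multiplied by $\sqrt{n'}$ converges in total variation to that of a standard Gaussian matrix \cite{del}. Take $n'$ so large that the distance is at most $e^{-cw^2}$ for all $m'\leq m$, and apply Theorem \ref{distortion} to the norm $y\mapsto\|H_1y\|$ on $\R^{m'}$. \qed

\begin{remark}
Fix $0\leq\theta<1$. Suppose that $W_1,\ldots,W_p$ are $k$-dimensional subspaces which contain unit vectors $x_l\in W_l$ with $\langle x_l,x_{l'}\rangle\leq\theta$ for $l\neq l'$. Let $S$ be the set of unit vectors in their union. By Slepian's lemma, $w^2\geq(2-o(1))(1-\theta)\ln p$ as $p\to\infty$. So if a Gaussian matrix has distortion at most $D\geq2$ on $S$ with probability at least $\frac12$, then
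\[
  m\geq\max\Big\{k,\ (1-\theta-o(1))\frac{\ln p}{\ln D}\Big\}.
\]
For Gaussian matrices, Theorem \ref{dg} thus has the right order on each such family.
\end{remark}

\begin{remark}
Proposition 3.10 of \cite{dg13} states a lower bound of order $k+\ln p/\ln(D/\delta)$ for every family which is $\delta$-separated in the Grassmann manifold. Separation alone does not give this with an absolute constant. By a volume argument there are $2^{k^2}$ matrices of size $k\times k$ and operator norm at most $1$ whose mutual distances are at least $\frac12$. Their graphs are $\frac14$-separated $k$-dimensional subspaces of $\R^{2k}$, and the identity has distortion $1$ on them with $m=2k$. For this family $w^2\leq2k$, in agreement with Theorem \ref{distortion}.
\end{remark}

\section{Appendix}

\textbf{Proof of Proposition \ref{known}:}\\
1. The function $f_t(y)=\Pr(y+\sqrt{1-t}\,g\in A)$ is smooth, takes values in $(0,1)$, and solves $\partial_tf_t+\frac12\Delta f_t=0$. Substituting $f_t=\Phi(v_t)$ and using $\varphi'(v)=-v\varphi(v)$ gives the equation for $v_t$.

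Put $A'=(A-y)/\sqrt{1-t}$. For a unit vector $z$,
\[
  \sqrt{1-t}\,\langle\nabla f_t(y),z\rangle=\E\big[\langle g,z\rangle\mathbf{1}_{A'}(g)\big].
\]
Among all sets of measure $\gamma_m(A')=\Phi(v_t(y))$, the right-hand side is largest for the half-space $\{\langle\cdot,z\rangle\geq-v_t(y)\}$, where it equals $\varphi(v_t(y))$. Since $\nabla f_t=\varphi(v_t)\nabla v_t$, the gradient bound follows.

\medskip
\noindent 2. Let $f$ be the density of $Z$. Then $F$ is the convolution of $f$ with the indicator of an orthant, so it is smooth with bounded derivatives. We have
\[
  F_i(u)=\int_{O_i}f(u+y)\,dy,\qquad O_i=\{y:y_i=0,\ y_j\leq0\mbox{ for }j\neq i\},
\]
where $dy$ is $(N-1)$-dimensional Lebesgue measure. This is \eqref{first}. It is nondecreasing in $u_j$ for $j\neq i$, so $F_{ij}\geq0$. Finally, $\sum_jQ_{ij}\partial_jf(z)=-z_if(z)$, and $z_i=u_i$ on $u+O_i$. Differentiating under the integral sign gives \eqref{second}.

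\medskip
\noindent 3. For $\lambda<\frac12$ we have $\E e^{\lambda\|g\|_2^2}=(1-2\lambda)^{-m/2}$. Apply Markov's inequality with $2\lambda=1-1/s$. It bounds $\Pr(\|g\|_2^2\leq sm)$ for $0<s<1$, and $\Pr(\|g\|_2^2\geq sm)$ for $s>1$, by $e^{-m\psi(\ln s)/2}$. Now take $s=\tau$ and $s=D^2\tau$. \qed

\end{document}
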